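\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\one{\mathbf{1}}
\def\eop{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf A Classification of Local Selection Principles for Quasi-Monotone Two-Point Boundary Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-monotone two-point boundary value problem may have many solutions. For bounded Lipschitz coefficients and bounded nondecreasing terminal data, in any dimension, we determine all rules for choosing one solution that are consistent in time, locally order preserving, and Lipschitz under translations. These rules correspond one-to-one to monotone Lipschitz kinetic relations, which prescribe the speed of a planar interface between two states. Each rule is an infimum of supersolutions of the associated nonconservative transport system, and the least rule selects the minimal solution. We also characterize the solutions that some rule selects. For $\mathcal C^1$ data and nondegenerate solutions, the criterion is the absence of conjugate times.

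\medskip
\noindent{\footnotesize {\bf AMS Mathematics Subject Classification.} 34B15, 34C12, 35D40, 35L67, 49N80}
\end{abstract}

\section{Introduction}

This paper concerns the forward-backward system
\begin{equation}\label{ode}
\dot x=f(t,x,y),\qquad \dot y=g(t,x,y),\qquad t\in[s,T],
\end{equation}
for $x\in\R^{N_1}$ and $y\in\R^{N_2}$, together with the conditions
\begin{equation}\label{bc}
x(s)=\bar x,\qquad y(T)=\psi(x(T)).
\end{equation}
We write $\preceq$ for the componentwise order, $\prec$ for strict inequality in every component, and $\wedge,\vee$ for the componentwise minimum and maximum. We set $\one=(1,\dots,1)$. The maximum norm is $|\cdot|$, while $|\cdot|_1$ and $|\cdot|_2$ are the $\ell^1$ and Euclidean norms. Two hypotheses are in force throughout.
\begin{itemize}
\item[{\bf (A).}] On $\R\times\R^{N_1}\times\R^{N_2}$, the maps $f,g$ are bounded by $M$ and Lipschitz continuous with constant $L\ge1$.
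\item[{\bf (M).}] Each $f_i$ is nondecreasing in $y$ and in $x_k$, $k\ne i$. Each $g_j$ is nonincreasing in $x$ and in $y_k$, $k\ne j$.
\end{itemize}
The datum $\psi$ belongs to the set $\M$ of bounded, nondecreasing, lower semicontinuous maps from $\R^{N_1}$ to $\R^{N_2}$. For such a map and its upper semicontinuous envelope $\psi^*$,
\[
\psi(x)=\lim_{\delta\downarrow0}\psi(x-\delta\one),\qquad \psi^*(x)=\lim_{\delta\downarrow0}\psi(x+\delta\one).
\]

For constant $\psi$ and Carath\'eodory coefficients satisfying {\bf (M)}, Bociu, Nguyen and Roy \cite{BNR} obtain a minimal solution as the infimum of all supersolutions, provided that these exist and are bounded below. They point out that other solutions may be present. Taking the minimal one is thus a way of choosing among solutions, and one may ask what the other consistent ways are.

The question matters for the transport system
\begin{equation}\label{pde}
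\partial_tu+f(t,x,u)\cdot\nabla u=g(t,x,u),\qquad u(T,\cdot)=\psi,
\end{equation}
whose characteristics solve (\ref{ode})--(\ref{bc}). Finite dimensional master equations of mean field games have this form, and choosing a characteristic means choosing an equilibrium. Solutions of (\ref{pde}) develop jumps, and in general no conservation law tells how these should move.

Equilibrium selection has been studied for games that reduce to one dimension \cite{DF} and for games with a potential \cite{CD,CDi,Sub}. Order methods dispense with the potential and produce least and greatest equilibria \cite{DFFN,MZ}. The closest work is by Lions and Seeger \cite{LS}. Under {\bf (M)}, up to a sign convention, they construct minimal and maximal weak solutions of (\ref{pde}) and prove a comparison principle for continuous solutions. For the one-dimensional Burgers equation with step data, they exhibit infinitely many weak solutions and select them by different vanishing noises.

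Our aim is to describe all selection rules with a few natural properties. Define translations and the L\'evy distance on $\M$ by
\[
\tau_{z,w}\psi=\psi(\cdot+z)+w,\qquad \tau_\delta=\tau_{\delta\one,\delta\one},\qquad
d(\psi,\tilde\psi)=\min\{\delta\ge0:\ \psi\preceq\tau_\delta\tilde\psi,\ \tilde\psi\preceq\tau_\delta\psi\}.
\]
The {\it trajectory from} $(s,\bar x,\bar y)$ is the solution of (\ref{ode}) with $(x,y)(s)=(\bar x,\bar y)$.

\begin{definition}[Selection Principle]\label{dS}
A selection principle is a family of maps $S_{s,T}:\M\to\M$, for real $s\le T$, with the following properties for some constant $C$.
\begin{itemize}
\item[{\bf (S1).}] For all $\bar x$, the trajectory from $(s,\bar x,S_{s,T}\psi(\bar x))$ solves (\ref{ode})--(\ref{bc}). We call it the selected solution.
\item[{\bf (S2).}] $S_{s,t}S_{t,T}=S_{s,T}$ for $s\le t\le T$.
\item[{\bf (S3).}] If $\psi\preceq\tilde\psi$ on $\{|x-\bar x|\le C(T-s)\}$, then $S_{s,T}\psi(\bar x)\preceq S_{s,T}\tilde\psi(\bar x)$.
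\item[{\bf (S4).}] If $T-s\le1$, then for all $r,z,w$,
\[
d\big(S_{s+r,T+r}\tau_{z,w}\psi,\ \tau_{z,w}S_{s,T}\psi\big)\le C(T-s)(|r|+|z|+|w|).
\]
\end{itemize}
\end{definition}

By {\bf (S2)}, a choice is never revised at a later time. By {\bf (S3)}, it depends monotonically on the data and ignores distant data. Condition {\bf (S4)} asks that the rule vary in a Lipschitz way with $(t,x,y)$, as $f$ and $g$ do.

\begin{definition}[Kinetic Relation]\label{dK}
A kinetic relation is a real function $K(t,x,a,c,n)$, defined for $(t,x)\in\R\times\R^{N_1}$, $a\preceq c$ in $\R^{N_2}$, and $n\succeq0$ in $\R^{N_1}$, such that:
\begin{itemize}
\item[{\bf (K1).}] $K$ is positively homogeneous of degree one in $n$, and $K(t,x,a,a,n)=f(t,x,a)\cdot n$.
\item[{\bf (K2).}] $K(t,x,a,c,n)\le K(t,x',a',c',n)$ if $a\preceq a'$, $c\preceq c'$, $x\preceq x'$ and $n\cdot x=n\cdot x'$.
\item[{\bf (K3).}] $K$ is Lipschitz continuous on the set where $|n|_1=1$.
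\end{itemize}
\end{definition}

One should think of $K$ as the speed of an interface with normal $n$ between the states $a$ and $c$. Every kinetic relation lies between
\[
K_{\min}=f(t,x,a)\cdot n\qquad\hbox{and}\qquad K_{\max}=f(t,x,c)\cdot n,
\]
and these are themselves kinetic relations by {\bf (A)} and {\bf (M)}.
\medskip

{\bf Summary of Main Results.} In Section 2 we attach to each kinetic relation $K$ a notion of discontinuous solution of (\ref{pde}). We prove a comparison principle and construct the unique solution $S^K_{t,T}\psi$ as an infimum of supersolutions. Our main result, Theorem \ref{main}, states that under {\bf (A)} and {\bf (M)}
\begin{center}
{\it $K\mapsto S^K$ is an order isomorphism from the kinetic relations onto the selection principles.}
\end{center}
A principle is therefore determined by its choices between two solutions, for data with one planar jump. Where three or more solutions compete, no further freedom and no further compatibility condition appear, whatever $N_1$ and $N_2$ are. This contrasts with Hamilton--Jacobi equations on networks, where each junction carries a parameter of its own \cite{IM}.

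In Section 4 we show that $K_{\min}$ selects the minimal solution, and we characterize the solutions selected by at least one principle. We also show that, for a single datum $\psi$, every time-consistent choice of solutions that is nondecreasing in $\bar x$ is a limit of selection principles. Section 5 illustrates the results on mean field games without a potential. We do not address which $K$ arises from a given noise or from a given finite game.

Several ideas are borrowed. The passage from axioms on a monotone semigroup to a viscosity solution follows the scalar theory of Alvarez, Guichard, Lions and Morel \cite{AGLM}. Viscosity tests at shocks were introduced for scalar equations by Giga \cite{G}. We use doubling of variables \cite{CIL} and Ishii's form of Perron's method \cite{I}. For hyperbolic systems in one space dimension, Bressan \cite{B} showed that a Lipschitz semigroup is determined by its Riemann problems, and the term ``kinetic relation'' comes from that field \cite{LF}. The new ingredient is Definition \ref{dV}. It tests all components of $u$ at once, and this yields comparison for discontinuous solutions of a system.

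\section{Solutions with a prescribed kinetic relation}

\begin{definition}[Decoupling Field]
A decoupling field on a time interval ending at $T$ is a family $u(t)=u(t,\cdot)\in\M$ such that, for all $(s,\bar x)$, the trajectory from $(s,\bar x,u(s,\bar x))$ satisfies $y(t)=u(t,x(t))$ on $[s,T]$.
\end{definition}

By {\bf (S1)}--{\bf (S2)}, the map $t\mapsto S_{t,T}\psi$ is a decoupling field for every selection principle. Since $|f|,|g|\le M$, a decoupling field satisfies
\begin{equation}\label{lip}
d(u(s),u(t))\le M|t-s|.
\end{equation}
Any family in $\M$ with (\ref{lip}) is lower semicontinuous in $(t,x)$, and its upper semicontinuous envelope is $u^*(t,\cdot)=u(t)^*$. Let $u^\ve$ be its mollification in $x$ by a nonnegative kernel supported in $\{|x|<\ve\}$. On bounded time intervals $u^\ve$ is Lipschitz in $(t,x)$. It is nondecreasing in $x$, and
\begin{equation}\label{moll}
u^*(t,x-\ve\one)\preceq u^\ve(t,x)\preceq u(t,x+\ve\one).
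\end{equation}
Ordered regularizations of this kind are also used in \cite{LS}.

\begin{lemma}\label{order}
\begin{itemize}
\item[(i)] Let $(x,y)$ and $(x^\delta,y^\delta)$ solve (\ref{ode}), with $x^\delta(s)=x(s)-\delta\one$ and $\delta>0$. Assume that $y^\delta(t)\preceq y(t)$ whenever $x^\delta(t)\prec x(t)$. Then $x(t)-x^\delta(t)\succeq\delta e^{-L(t-s)}\one$ and $y^\delta\preceq y$ on $[s,T]$.
\item[(ii)] A family $u(t)\in\M$ is a decoupling field if, for all $(s,\bar x)$, the trajectory from $(s,\bar x,u(s,\bar x))$ satisfies
\begin{equation}\label{between}
u(t,x(t))\preceq y(t)\preceq u(t)^*(x(t)),\qquad t\in[s,T].
\end{equation}
\end{itemize}
\end{lemma}
{\bf Proof.} As long as $x^\delta\prec x$, the hypotheses give $\frac{d}{dt}(x_i-x_i^\delta)\ge-L(x_i-x_i^\delta)$. This proves (i).

For (ii), let $(x^\delta,y^\delta)$ be the trajectory from $(s,\bar x-\delta\one,u(s,\bar x-\delta\one))$. Whenever $x^\delta(t)\prec x(t)$,
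\[
y^\delta(t)\preceq u(t)^*(x^\delta(t))\preceq u(t,x(t))\preceq y(t).
\]
By (i), this holds on all of $[s,T]$. As $\delta\downarrow0$ the initial data converge, so $y^\delta\to y$ and $y(t)=u(t,x(t))$.
\eop

Fix a kinetic relation $K$, and extend it to all $n\in\R^{N_1}$ by replacing $n$ with $n\vee0$. Then $|K|\le M|n|_1$. After enlarging $L$, we may assume that $K$ has Lipschitz constant $L|n|_1$ in $(t,x,a,c)$, and Lipschitz constant $L$ in $n$ for the norm $|\cdot|_1$.

Fix $T_0<T$. For maps $U,V:(T_0,T]\times\R^{N_1}\to\R^{N_2}$, set
\[
E^+(U)=\{(t,x,y): U_j(t,x)\ge y_j\hbox{ for some }j\},
\]
\[
E^-(V)=\{(t,x,y): V_j(t,x)\le y_j\hbox{ for some }j\}.
\]

\begin{definition}[Subsolution and Supersolution]\label{dV}
A bounded upper semicontinuous map $U$ is a subsolution if
\begin{equation}\label{sub}
\vp_t+K(t,x,U\wedge y,U,\vp_x)+\vp_y\cdot g(t,x,U)\ge0
\end{equation}
whenever the restriction of a $\mathcal C^1$ function $\vp$ to $E^+(U)$ has a local minimum at $(t,x,y)$, with $t<T$. A bounded lower semicontinuous map $V$ is a supersolution if
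\begin{equation}\label{super}
\vp_t+K(t,x,V,V\vee y,\vp_x)+\vp_y\cdot g(t,x,V)\le0
\end{equation}
whenever the restriction of $\vp$ to $E^-(V)$ has a local maximum at $(t,x,y)$, with $t<T$. Here $U,V$ are evaluated at $(t,x)$.

A $K$-solution with datum $\psi\in\M$ is a supersolution $u$ such that $u^*$ is a subsolution, $u(T,\cdot)=\psi$, and $u^*(T,\cdot)=\psi^*$.
\end{definition}

We call these local extrema {\it test points}. The reflection $(x,y)\mapsto(-x,-y)$ preserves our hypotheses on $f,g,K$ and exchanges the two notions. We often use the following facts, valid at a test point of any semicontinuous map.
\begin{itemize}
\item[{\bf (T1).}] One has $\vp_y\preceq0$. If the map is nondecreasing in $x$, then $\vp_x\succeq0$.
\item[{\bf (T2).}] If $\vp_{y_j}\ne0$, then $U_j=y_j$ and $U\preceq y$ (respectively, $V_j=y_j$ and $V\succeq y$). Otherwise $y_j$ could be moved in both directions within the set.
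\item[{\bf (T3).}] Let $(X(r),Y(r))$, $r\ge t$, be a $\mathcal C^1$ curve that starts at $(x,V(t,x))$ and satisfies $V(r,X(r))\preceq Y(r)$. Then $(r,X(r),y+Y(r)-Y(t))\in E^-(V)$, and hence
\[
\vp_t+\vp_x\cdot\dot X(t)+\vp_y\cdot\dot Y(t)\le0.
\]
For $U$, the same holds with both inequalities reversed.
\end{itemize}

\begin{theorem}[Comparison]\label{comp}
Let $(f,g,K)$ and $(\tilde f,\tilde g,\tilde K)$ satisfy the above hypotheses with the same $L,M$. Let $U$ be a subsolution for the first triple and $V$ a supersolution for the second. Let $\rho(t,x)\ge0$ be a $\mathcal C^1$ function such that $\beta=-\rho_t-L|\rho_x|_1$ satisfies
\[
|K-\tilde K|\le\beta(t,x)|n|_1,\qquad |g-\tilde g|\le\beta(t,x).
\]
Define
\[
G(t,x,x')=\min\Big\{\max_j\big(U_j(t,x)-V_j(t,x')\big),\ \min_i(x_i'-x_i)\Big\}.
\]
If $G(T,x,x')\le\rho(T,x)$ for all $x,x'$, then $G(t,x,x')\le e^{(L+1)(T-t)}\rho(t,x)$ for all $t,x,x'$.
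\end{theorem}
{\bf Proof.} {\bf 1.} Put $\omega(t)=e^{(L+1)(T-t)}$, and suppose that $G\ge\omega\,(\rho+2\sigma_0)$ at some point $(\bar t,\bar x,\bar x')$, with $\sigma_0>0$. Let
\[
w=\max_j\big(U_j(t,x)-V_j(t',x')\big),\qquad W=1+\sup|w|.
\]
Adding a large multiple of $(\bar t-t)_+^2$ to $\rho$, we may assume that $\rho>W$ for $t\le(T_0+\bar t)/2$. For $\ve,\kappa\in(0,1)$ and $m\in\R$, with $\langle x\rangle=(1+|x|_2^2)^{1/2}$, define
\[
Q=\frac1{2\ve}\Big[(m-w)_+^2+\sum_i(m+x_i-x_i')_+^2+(t-t')^2\Big],
\]
\[
\sigma=\sup_{t,x,t',x',m}\Big\{\frac{m-Q}{\omega(t)}-\rho(t,x)-\kappa\langle x\rangle-\kappa\langle x'\rangle\Big\}.
\]
The choice $(\bar t,\bar x,\bar t,\bar x',G(\bar t,\bar x,\bar x'))$ shows that $\sigma\ge\sigma_0$ for all small $\kappa$.

We always have $m-Q\le W$. Hence, where the expression in braces is nonnegative,
\[
\rho+\kappa\langle x\rangle+\kappa\langle x'\rangle\le W,\qquad \tfrac12(m-W)_+^2\le Q\le m.
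\]
There $m$ and $Q$ are bounded. For fixed $\kappa$ and small $\ve$, upper semicontinuity thus gives a maximum point $(t,x,t',x',m)$ in a compact set independent of $\ve$. Set
\[
B=\omega(t)\big(\sigma+\rho(t,x)+\kappa\langle x\rangle+\kappa\langle x'\rangle\big).
\]
As functions of all variables, $B+Q\ge m$, with equality at the maximum point.

Suppose that $t=T$ or $t'=T$ along a sequence $\ve\to0$. Since $Q$ is bounded, a limit point satisfies $G(T,x,x')\ge m\ge\rho(T,x)+\sigma_0$, which is excluded. Hence $t,t'<T$ for small $\ve$.
\medskip

{\bf 2.} At the maximum point write $\bar U=U(t,x)$ and $\bar V=V(t',x')$, choose $j$ with $w=\bar U_j-\bar V_j$, and set
\[
q=\frac{(m-w)_+}{\ve},\qquad n_i=\frac{(m+x_i-x_i')_+}{\ve},\qquad \vartheta=\frac{t-t'}{\ve}.
\]
Optimality in $m$ gives $q+|n|_1=1$.

Freeze $(t',x',m)$, and in $B+Q$ replace $(m-w)_+^2$ by $\sum_k(m+\bar V_k-y_k)_+^2$. The result is a $\mathcal C^1$ function $\vp$ of $(t,x,y)$. On $E^+(U)$ some $k$ satisfies $y_k-\bar V_k\le w$, so $\vp\ge B+Q\ge m$. Equality holds at the maximum point with
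\[
y=\bar V+m\one-\ve q\,e_j,
\]
where $e_j$ is the $j$-th unit vector. This point lies in $E^+(U)$, since $y_j=\bar V_j+\min\{m,w\}\le\bar U_j$. There
\[
\vp_t=-(L+1)B+\omega\rho_t+\vartheta,\qquad \vp_x=n+\omega\rho_x+O(\kappa),\qquad\vp_y=-qe_j.
\]
Using (\ref{sub}), the bound $\omega\ge1$ and the assumptions on $\beta$, we obtain
\begin{equation}\label{c1}
(L+1)B\le\vartheta+\tilde K(t,x,\bar U\wedge y,\bar U,n)-q\,\tilde g_j(t,x,\bar U)+O(\kappa).
\end{equation}

Next freeze $(t,x,m)$, and in $-B-Q$ replace $(m-w)_+^2$ by $\sum_k(m+y_k'-\bar U_k)_+^2$. In the same way we find a test point of $V$, with $y'=\bar U-m\one+\ve q\,e_j$. By (\ref{super}),
\begin{equation}\label{c2}
\vartheta+\tilde K(t',x',\bar V,\bar V\vee y',n)-q\,\tilde g_j(t',x',\bar V)\le O(\kappa).
\end{equation}
These two inequalities give $|\vartheta|\le M+O(\kappa)$. Hence $Q=O(\ve)$ and $m=B+O(\ve)$. Since $m\ge\sigma_0$, we also have $\ve\le m$ and $|t-t'|\le m$ for small $\ve$.
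\medskip

{\bf 3.} For each $i$ one has $x_i'-x_i\ge m-\ve n_i\ge0$, and the first inequality is an equality if $n_i>0$. Let $\hat x_i=x_i$ if $n_i>0$, and $\hat x_i=x_i'$ otherwise. Then $x\preceq\hat x$, $n\cdot x=n\cdot\hat x$, and $|\hat x-x'|\le m$. Moreover,
\[
\bar U\wedge y\preceq\bar V+m\one,\qquad \bar U\preceq(\bar V\vee y')+m\one.
\]
Applying {\bf (K2)} and then the Lipschitz bound, we get
\[
\tilde K(t,x,\bar U\wedge y,\bar U,n)\le\tilde K(t',x',\bar V,\bar V\vee y',n)+Lm|n|_1.
\]
If $q>0$, then $w=m-\ve q\in[0,m]$. Also $\bar U\preceq\bar V+w\one$, with equality in the $j$-th component. By {\bf (M)},
\[
\tilde g_j(t,x,\bar U)\ge\tilde g_j(t,x',\bar V+w\one)\ge\tilde g_j(t',x',\bar V)-Lm.
\]
Combining these bounds with (\ref{c1})--(\ref{c2}) yields $(L+1)B\le Lm+O(\kappa)$. Therefore $\sigma_0\le B\le O(\ve+\kappa)$. Choosing first $\kappa$ and then $\ve$ small, we reach a contradiction.
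\eop

For a single triple and $\rho=0$, the theorem says that the property
\begin{equation}\label{C0}
U(t,x)\preceq V(t,x')\qquad\hbox{whenever }x\prec x'
\end{equation}
holds for all $t$ if it holds for $t=T$.

\begin{theorem}\label{exist}
Assume {\bf (A)} and {\bf (M)}. For every kinetic relation $K$ and every $\psi\in\M$ there is exactly one $K$-solution $u$. It is the pointwise infimum of all supersolutions $V$ with $V(T,\cdot)\succeq\psi$, and it is a decoupling field.
\end{theorem}
{\bf Proof.} Uniqueness follows from (\ref{C0}) and lower semicontinuity. Let $\mathcal F$ be the family of supersolutions in the statement.
\medskip

{\bf 1.} By {\bf (T1)} and {\bf (T3)} with $(\dot X,\dot Y)=\pm(M\one,-M\one)$, the map $\tau_{M(T-t)}\psi$ is a supersolution and $\tau_{-M(T-t)}\psi^*$ is a subsolution. Let $u$ be the lower semicontinuous envelope of $\inf\mathcal F$. By (\ref{C0}),
\begin{equation}\label{barr}
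\tau_{-M(T-t)}\psi\preceq u(t,\cdot)\preceq\tau_{M(T-t)}\psi.
\end{equation}
In particular $u(T,\cdot)=\psi$ and $u^*(T,\cdot)=\psi^*$.

Let $P=(t,x,y)$ be a test point of $u$. We may assume that the maximum of $\vp$ is strict. The set $E^-(u)$ is the closure of $\bigcup_{V\in\mathcal F}E^-(V)$. Hence there are $V^k\in\mathcal F$ and test points $(t^k,x^k,y^k)\to P$ of $V^k$ for the same $\vp$. The values $v^k=V^k(t^k,x^k)$ satisfy $v^k\succeq u(t,x)-o(1)\one$. By {\bf (K2)}, the $K$-term in (\ref{super}) for $V^k$ is at least that for $u$, up to $o(1)$.

If $\vp_{y_j}(P)\ne0$, then $\vp_{y_j}(P)<0$, and {\bf (T2)} gives $v^k_j=y^k_j\to y_j=u_j(t,x)$. By {\bf (M)}, it follows that $g_j(t^k,x^k,v^k)\le g_j(t,x,u)+o(1)$. The terms with $\vp_{y_j}(P)=0$ tend to zero. Thus (\ref{super}) passes to the limit, and $u$ is the least element of $\mathcal F$.
\medskip

{\bf 2.} Suppose that $u^*$ is not a subsolution. Then (\ref{sub}) fails at a point $(t_0,x_0,y_0)$ where $\vp$ has a strict local minimum on $E^+(u^*)$, equal to zero. Put $c=u^*(t_0,x_0)$ and $a=c\wedge y_0$, and define
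\[
b(t)=y_0+(t-t_0)\big(g(t_0,x_0,a)-\kappa\one\big),\qquad \chi(t,x)=\vp(t,x,b(t)).
\]
By {\bf (T2)}, either $a=c$ or $\vp_y=0$. So we can fix $\kappa>0$ such that
\begin{equation}\label{strict}
\chi_t+K(t_0,x_0,a,c,\chi_x)<0\qquad\hbox{at }(t_0,x_0).
\end{equation}
Let $\mathcal N_r$ be the closed ball of small radius $r$ about $(t_0,x_0)$. On $\mathcal N_{2r}$ with its center removed, $\chi\le0$ implies $u^*\prec b$, because the minimum is strict. By compactness, there is $\delta\in(0,r)$ such that $\chi\le\delta$ implies $u^*\prec b-\delta\one$ on the closure of $\mathcal N_{2r}\setminus\mathcal N_r$. Define
\[
\tilde u=u\wedge(b-\delta\one)\quad\hbox{on }\mathcal N_{2r}\cap\{\chi\le\delta\},\qquad \tilde u=u\quad\hbox{elsewhere}.
\]
This map is lower semicontinuous and equals $u$ outside $\mathcal N_r$. It differs from $u$, since $\chi(t_0,x_0)=0$ and $c_j\ge b_j(t_0)$ for some $j$. We show that it is a supersolution for small $r$, contradicting Step 1.

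Let $(t,x,y)$ be a test point of $\tilde u$ for a function $\phi$. Suppose first that it belongs to the smaller set $E^-(u)$. Then it is a test point of $u$. Replacing $u$ by $\tilde u$ does not increase the left side of (\ref{super}), by {\bf (K2)}, {\bf (T1)}, {\bf (T2)} and {\bf (M)}.

Otherwise $y\prec u(t,x)$, $(t,x)\in\mathcal N_r$, and for some $j$ the point satisfies
\[
\chi\le\delta,\qquad b_j(t)-y_j\le\delta.
\]
Near the point, the set defined by these constraints lies in $E^-(\tilde u)$. Their gradients are independent, since $\nabla\chi\ne0$ by (\ref{strict}). Thus $\nabla\phi=\lambda\nabla\chi+\mu\nabla(b_j-y_j)$ with $\lambda,\mu\ge0$, and the left side of (\ref{super}) equals
\[
\lambda\big[\chi_t+K(t,x,\tilde u,\tilde u\vee y,\chi_x)\big]+\mu\big[\dot b_j-g_j(t,x,\tilde u)\big].
\]
As $r\to0$ we have $\tilde u\preceq a+o(1)\one$ and $\tilde u\vee y\preceq u\preceq c+o(1)\one$. So the first bracket is negative by (\ref{strict}). If $\mu>0$, then {\bf (T2)} gives $\tilde u_j=y_j\ge b_j-\delta\ge a_j-o(1)$. Hence $g_j(t,x,\tilde u)\ge g_j(t_0,x_0,a)-o(1)>\dot b_j$, and the second bracket is negative too.

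Thus $u$ is a $K$-solution. Applying (\ref{C0}) to $u^*$ and $u$, we see that $u(t)\in\M$ and $u^*(t,\cdot)=u(t)^*$. The restriction of $u$ to $(T_0,t]$ is therefore the $K$-solution with datum $u(t)$, and (\ref{barr}) gives (\ref{lip}).
\medskip

{\bf 3.} Let $\zeta$ be a $\mathcal C^1$ curve on $(T_0,T]$ with $\dot\zeta\prec f(t,\zeta,u(t,\zeta))$, and let $Y(t)=u(t,\zeta(t))$. We claim that
\begin{equation}\label{slow}
Y(t)\preceq Y(s)+\int_s^tg(r,\zeta(r),Y(r))\,dr,\qquad s\le t.
\end{equation}
Suppose that $Y_j-\theta$ has a strict local minimum at $t_0<T$, with $\theta\in\mathcal C^1$. Then $u_j(t,x)-\theta(t)+\frac k2|x-\zeta(t)|_2^2$ has local minima at points $(t_k,x_k)\to(t_0,\zeta(t_0))$, and $u_j(t_k,x_k)\to Y_j(t_0)$.

Near the point $(t_k,x_k,u(t_k,x_k)-\one+e_j)$, the set $E^-(u)$ is $\{u_j\le y_j\}$. This is therefore a test point for $\vp=\theta(t)-\frac k2|x-\zeta(t)|_2^2-y_j$. Here $u\vee y=u$, so (\ref{super}) reads
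\[
\dot\theta(t_k)+\vp_x\cdot\big(f(t_k,x_k,u)-\dot\zeta(t_k)\big)\le g_j(t_k,x_k,u).
\]
The middle term is nonnegative for large $k$, by {\bf (T1)} and the lower semicontinuity of $f(t,x,u(t,x))$. Using {\bf (M)}, we obtain $\dot\theta(t_0)\le g_j(t_0,\zeta(t_0),Y(t_0))\le M$. A quadratic perturbation removes the assumption of strictness.

It follows that $Y_j-Mt$ is nonincreasing. Indeed, suppose that $Y_j(t_2)-Y_j(t_1)>M'(t_2-t_1)$ with $t_1<t_2$ and $M'>M$. For large $A$, the function $\theta=M't-A(t_1-t)_+^2$ would give a minimum of $Y_j-\theta$ in $(T_0,t_2)$, with $\dot\theta>M$.

At each point of differentiability, $Y_j$ is touched from below by a $\mathcal C^1$ function. So $\dot Y_j\le g_j$ almost everywhere, and the monotonicity of $Y_j-Mt$ yields (\ref{slow}). By reflection, if $\dot\zeta\succ f(t,\zeta,u^*(t,\zeta))$, then $u^*(t,\zeta(t))$ satisfies the opposite inequality.
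\medskip

{\bf 4.} Fix $(s,\bar x)$, put $\delta(t)=\ve e^{(L+1)(T-t)}$, and solve
\[
\dot z=f(t,z,u^\ve(t,z)),\qquad z(s)=\bar x-\delta(s)\one.
\]
By (\ref{moll}), the curves $z+\delta\one$ and $z-\delta\one$ satisfy the two respective hypotheses of Step 3, and
\[
Y^-:=u^*(t,z-\delta\one)\ \preceq\ u^\ve(t,z)\ \preceq\ Y^+:=u(t,z+\delta\one).
\]
As $\ve\to0$, both $Y^\pm(s)$ tend to $u(s,\bar x)$. Subtracting the two inequalities of Step 3 and using Gronwall's lemma, we find that $Y^+-Y^-\to0$ uniformly on $[s,T]$.

The same inequalities now show that $(z,u^\ve(t,z))$ solves the integral form of (\ref{ode}) up to a uniform error $o(1)$. It therefore converges to the trajectory from $(s,\bar x,u(s,\bar x))$. Semicontinuity gives (\ref{between}), and Lemma \ref{order} completes the proof.
\eop

By uniqueness, $u$ does not depend on $T_0$. We set $S^K_{s,T}\psi=u(s)$.

\section{Classification of the selection principles}

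For $a\preceq c$ with $a\ne c$, and $n\succeq0$ with $|n|_1=1$, define the {\it planar step}
\[
R[\xi,a,c,n](x)=\begin{cases}c&\hbox{if }n\cdot(x-\xi)>0,\\ a&\hbox{otherwise.}\end{cases}
\]
Let $S$ be a selection principle, and apply $S_{t,t+h}$ to this step $R$. Call $\bar x$ {\it high} if the selected solution ends with $y(t+h)=c$, and {\it low} if it ends with $y(t+h)=a$. The value $S_{t,t+h}R(\bar x)$ is then within $Mh$ of $c$ or of $a$, respectively. If $2Mh<|c-a|$, monotonicity shows that every point above a high point is high. We set
\[
\sigma_h(t,\xi,a,c,n)=\sup\{\theta:\ \xi-\theta\one\hbox{ is high}\}\in[-Mh,Mh].
\]

\begin{theorem}\label{main}
Assume {\bf (A)} and {\bf (M)}. The map $K\mapsto S^K$ is a bijection from the kinetic relations onto the selection principles. Its inverse is given by
\begin{equation}\label{inv}
K(t,\xi,a,c,n)=\lim_{h\downarrow0}\frac{\sigma_h(t,\xi,a,c,n)}h,\qquad a\ne c,\quad|n|_1=1.
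\end{equation}
One has $K\le\tilde K$ if and only if $S^K_{s,T}\psi\preceq S^{\tilde K}_{s,T}\psi$ for all $s,T,\psi$. Moreover, with $L$ a common Lipschitz constant as in Section 2,
\begin{equation}\label{stab}
d\big(S^K_{s,T}\psi,S^{\tilde K}_{s,T}\tilde\psi\big)\le e^{(L+1)(T-s)}\Big(d(\psi,\tilde\psi)+(T-s)\sup_{|n|_1=1}|K-\tilde K|\Big).
\end{equation}
\end{theorem}
{\bf Proof.} {\bf 1.} We first check that $S^K$ is a selection principle. Theorem \ref{exist} and the end of Step 2 in its proof give {\bf (S1)} and {\bf (S2)}. Theorem \ref{comp}, with $\rho$ affine in $t$ and independent of $x$, gives (\ref{stab}).

If $u$ is a $K$-solution, then $u(t-r,x+z)+w$ is a solution for translated coefficients. These differ from the original ones by at most $L(|r|+|z|+|w|)$. The same choice of $\rho$ therefore gives {\bf (S4)}.

For {\bf (S3)}, take $C>L$ and $s<T$, put $r=(C-L)(T-s)$, and let
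\[
\rho(t,x)=\sum_{i,\pm}\theta\big(\pm(x_i-\bar x_i)-L(t-s)\big).
\]
Here $\theta$ is smooth, nondecreasing, zero on $(-\infty,r/2]$, and large on $[r,\infty)$. Then $\beta\ge0$. At time $T$ we have $G\le0$ where $|x-\bar x|<C(T-s)$, and $G\le\rho$ elsewhere. Since $\rho(s,\cdot)$ vanishes near $\bar x$, Theorem \ref{comp} gives $S^K_{s,T}\psi(\bar x-\delta\one)\preceq S^K_{s,T}\tilde\psi(\bar x)$ for small $\delta>0$. Let $\delta\downarrow0$.
\medskip

{\bf 2.} We prove (\ref{inv}) for $S^K$. Let $T=t+h$, and let $(\tilde f,\tilde g,\tilde K)$ be the coefficients with their first two arguments frozen at $(t,\xi)$. Let $a(r),c(r)$ solve $\dot y=\tilde g(y)$ with values $a,c$ at time $T$. By {\bf (M)} and comparison for cooperative ODEs, $a(r)\preceq c(r)$ for $r\le T$. Set
\[
k(r)=\tilde K(a(r),c(r),n),\qquad v(r,\cdot)=R\Big[\xi-\one\int_r^Tk,\ a(r),\ c(r),\ n\Big].
\]
At a test point of $v$ one has $\vp_x=\lambda n$ with $\lambda\ge0$. By {\bf (T3)} with $\dot X=k\one$,
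\[
\vp_t+\lambda k+\vp_y\cdot\tilde g(v)\le0.
\]
If $\lambda>0$, a small increase of $x$ in the direction $\one$ must leave $E^-(v)$. Then $v=a(r)$ and $y\prec c(r)$, so $\tilde K(v,v\vee y,n)\le k$. Thus $v$ is a supersolution for the frozen coefficients. By reflection, $v^*$ is a subsolution.

Compare $v$ with $S^K_{r,T}R[\xi,a,c,n]$ in both directions, using
\[
\rho(r,x)=L(T-r)\Big(\sqrt{h^2+|x-\xi|_2^2}+LN_1(T-r)\Big).
\]
For this choice $\beta\ge L\max\{|r-t|,|x-\xi|\}$, as Theorem \ref{comp} requires. Also $\rho(t,x)=O(h^2)$ when $|x-\xi|=O(h)$. Hence
\[
\sigma_h=\int_t^{t+h}k+O(h^2)=hK(t,\xi,a,c,n)+O(h^2).
\]
This proves (\ref{inv}) and injectivity. It also shows that $S^K\preceq S^{\tilde K}$ implies $K\le\tilde K$. Conversely, if $K\le\tilde K$, every supersolution for $\tilde K$ is one for $K$, and so $S^K\preceq S^{\tilde K}$.
\medskip

{\bf 3.} Now let $S$ be any selection principle. Define $K=\limsup_{h\downarrow0}\sigma_h/h$ for $a\ne c$ and $|n|_1=1$, and extend it by {\bf (K1)}. We verify {\bf (K2)} and {\bf (K3)}, omitting the arguments that are held fixed.

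If $\theta=O(h)$ and $\xi-\theta\one$ is high, the selected solution satisfies
\[
0<n\cdot(x(t+h)-\xi)=-\theta+h\,f(t,\xi,c)\cdot n+O(h^2).
\]
Together with the analogous inequality for low points, this gives
\begin{equation}\label{lax}
f(t,\xi,a)\cdot n\le K(t,\xi,a,c,n)\le f(t,\xi,c)\cdot n.
\end{equation}
Let $a\preceq a'$ and $c\preceq c'$. If $c\preceq a'$, then $K(a,c)\le K(a',c')$ by (\ref{lax}) and {\bf (M)}. If $c\not\preceq a'$, both steps are nontrivial. By {\bf (S3)}, for small $h$ a high point of the first step cannot be a low point of the second. So the same inequality holds.

If $\xi\preceq\xi'$ and $n\cdot\xi=n\cdot\xi'$, the corresponding steps coincide, and $\sigma_h(\xi)\le\sigma_h(\xi')$. This proves {\bf (K2)}.

Next, $\tau_{z,w}R[\xi,a,c,n]=R[\xi-z,a+w,c+w,n]$. Put $\delta=Ch(|r|+|z|+|w|)$. If $h\le1$ and $2Mh+\delta<|c-a|$, then {\bf (S4)} gives
\begin{equation}\label{tr}
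\big|\sigma_h(t+r,\xi-z,a+w,c+w,n)-\sigma_h(t,\xi,a,c,n)\big|\le\delta.
\end{equation}
So $K$ is Lipschitz in $(t,\xi)$ and under a common translation of $a$ and $c$. When $a=c$, this follows from {\bf (A)}. If $|a'-a|,|c'-c|\le\eta$, then $K(a',c')\le K(a+\eta\one,c+\eta\one)$ by {\bf (K2)}. Hence $K$ is Lipschitz in $(a,c)$.

Finally, let $C'=C+M+1$ and $\delta=C'h|n-n'|_1$. On $\{|x-\xi|\le C'h\}$ we have $R[\xi,a,c,n]\preceq R[\xi-\delta\one,a,c,n']$. By {\bf (S3)} and (\ref{tr}), for small $h$,
\[
\sigma_h(\xi,n)\le\delta+\sigma_h(\xi-\delta\one,n')\le(1+Ch)\delta+\sigma_h(\xi,n').
\]
Thus $K$ is Lipschitz in $n$, and it is a kinetic relation.
\medskip

{\bf 4.} It remains to show that the decoupling field $u(t)=S_{t,T}\psi$ is a $K$-solution. The terminal conditions follow from (\ref{lip}).

Let $(t_0,x_0,y_0)$ be a test point of $u$, with $\vp=0$ there. Put $a=u(t_0,x_0)$, $c=a\vee y_0$, and $n=\vp_x\succeq0$. By {\bf (T3)} along the selected solution,
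\[
\vp_t+f(t_0,x_0,a)\cdot n+\vp_y\cdot g(t_0,x_0,a)\le0.
\]
This is (\ref{super}) if $c=a$ or $n=0$. Otherwise $\vp_y=0$ by {\bf (T2)}, and we normalize $|n|_1=1$.

Fix $0<\ve<|c-a|$ and set $\xi_h=x_0+h(\ve-\vp_t)\one$. Let $h$ be small and $|x-x_0|\le Ch$. Lower semicontinuity gives $u(t_0+h,x)\succeq a-\ve\one$. If also $n\cdot(x-\xi_h)>0$, then $\vp(t_0+h,x,y_0)\ge\ve h+o(h)>0$. This point is outside $E^-(u)$, which means that $u(t_0+h,x)\succ y_0$. Therefore
\[
u(t_0+h)\succeq R_h:=R[\xi_h,a-\ve\one,c-\ve\one,n]\qquad\hbox{on }\{|x-x_0|\le Ch\}.
\]
By {\bf (S2)} and {\bf (S3)}, we have $a\succeq S_{t_0,t_0+h}R_h(x_0)$. So $x_0$ is low for $R_h$, and
\[
\sigma_h(t_0,\xi_h,a-\ve\one,c-\ve\one,n)\le h(\ve-\vp_t).
\]
By (\ref{tr}), it follows that $K(t_0,x_0,a,c,n)\le-\vp_t+(C+1)\ve$. Letting $\ve\to0$ proves (\ref{super}).
\medskip

{\bf 5.} Let $(t_0,x_0,y_0)$ be a test point of $u^*$, with $\vp=0$ there. Put $c=u^*(t_0,x_0)$, $a=c\wedge y_0$, and $n=\vp_x$. The trajectory from $(t_0,x_0,c)$ is the limit of the selected solutions starting at $x_0+\delta\one$. It therefore satisfies $y(t)\preceq u^*(t,x(t))$, and {\bf (T3)} proves (\ref{sub}) if $a=c$ or $n=0$.

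Otherwise $\vp_y=0$. Normalize $|n|_1=1$, fix $0<\ve<|c-a|$, and set $\xi_h=x_0-h(\vp_t+\ve)\one$. As in Step 4, for small $h$,
\[
u(t_0+h)\preceq R_h:=R[\xi_h,a+\ve\one,c+\ve\one,n]\qquad\hbox{on }\{|x-x_0|\le(C+\ve)h\}.
\]
Hence $c\preceq u(t_0,x_0+\ve h\one)\preceq S_{t_0,t_0+h}R_h(x_0+\ve h\one)$. The point $x_0+\ve h\one$ is thus high for $R_h$, and
\[
\sigma_h(t_0,\xi_h,a+\ve\one,c+\ve\one,n)\ge-h(\vp_t+2\ve).
\]
Using (\ref{tr}) and letting $h\to0$, then $\ve\to0$, we obtain (\ref{sub}). By uniqueness, $S=S^K$.
\eop

Maxima and minima of two kinetic relations are kinetic relations. We deduce the following.

\begin{corollary}
Two selection principles that agree on planar steps coincide. The selection principles form a distributive lattice, with least element $S^{K_{\min}}$ and greatest element $S^{K_{\max}}$.
\end{corollary}

\begin{remark}\rm
The function
\[
K=\max_i\Big\{f_i(t,x,c)\,n_i+\sum_{k\ne i}f_k(t,x,a)\,n_k\Big\}
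\]
is a kinetic relation, in general nonlinear in $n$. A jump speed defined by a path depending only on the two states, as in \cite{DLM}, is linear in $n$. So such nonconservative products do not account for all selection principles.
\end{remark}

\begin{remark}\rm
The locality in {\bf (S3)} cannot be dropped. Take $N_1=N_2=1$, $f=\tanh y$ and $g=0$, and let $\Theta:\R\to(0,1)$ be Lipschitz and strictly increasing. Apply to $\psi$ the principle with kinetic relation $(1-\theta)K_{\min}+\theta K_{\max}$, where $\theta=\Theta(\sup\psi)$. Since $\sup\psi$ is conserved, this rule satisfies {\bf (S1)} and {\bf (S2)}. By Theorem \ref{main}, it satisfies {\bf (S4)} and preserves order. However, raising $\psi$ arbitrarily far from a jump changes the speed of that jump.
\end{remark}

\section{The solutions that can be selected}

Let $\gamma:\R\times\R^{N_1}\to\R^{N_2}$ be Lipschitz and nondecreasing in $x$. By {\bf (A)} and {\bf (M)},
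\begin{equation}\label{med}
K_\gamma(t,x,a,c,n)=f\big(t,x,a\vee(\gamma(t,x)\wedge c)\big)\cdot n
\end{equation}
is a kinetic relation. It agrees with $K_{\min}$ where $a\succeq\gamma$, and with $K_{\max}$ where $c\preceq\gamma$.

\begin{lemma}\label{orth}
Let $(x,y)$ solve (\ref{ode})--(\ref{bc}), and let $u(t)=S^K_{t,T}\psi$.
\begin{itemize}
\item[(i)] If $K=K_{\min}$ whenever $t\in[s,T]$ and $a=y(t)$, then $u(t,x(t))\preceq y(t)$ on $[s,T]$.
\item[(ii)] If $K=K_{\max}$ whenever $t\in[s,T]$ and $c=y(t)$, then $u^*(t,x(t))\succeq y(t)$ on $[s,T]$.
\end{itemize}
\end{lemma}
{\bf Proof.} On $(s,T]$, let $V(t,\xi)=y(t)$ if $\xi\preceq x(t)$, and $V(t,\xi)=(\sup|\psi|+M(T-t))\one$ otherwise. This map is lower semicontinuous and nondecreasing in $\xi$, and $V(T,\cdot)\succeq\psi$.

At a test point with $\xi\not\preceq x(t)$, the space gradient $n$ of $\vp$ vanishes, and (\ref{super}) follows from {\bf (T1)} and {\bf (T3)}. At a test point with $\xi\preceq x(t)$, we have $n\succeq0$, and $n_i=0$ whenever $\xi_i<x_i(t)$. By {\bf (M)} and {\bf (T3)},
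\[
\vp_t+f(t,\xi,y(t))\cdot n+\vp_y\cdot g(t,\xi,y(t))\le\vp_t+\dot x(t)\cdot n+\vp_y\cdot\dot y(t)\le0.
\]
Under the hypothesis of (i), this is (\ref{super}). Hence $u\preceq V$ on $(s,T]$, and lower semicontinuity extends the conclusion to $t=s$. For (ii), use the reflected construction and (\ref{C0}).
\eop

\begin{theorem}\label{which}
Assume {\bf (A)} and {\bf (M)}, and let $\psi\in\M$.
\begin{itemize}
\item[(i)] The solution selected by $S^{K_{\min}}$ is minimal: both of its components lie below those of every solution of (\ref{ode})--(\ref{bc}).
\item[(ii)] A solution $(x,y)$ of (\ref{ode})--(\ref{bc}) is selected by some principle if and only if it is a uniform limit of solutions $(x^k,y^k)$ of (\ref{ode}) with
\[
x^k(s)\prec\bar x,\qquad y^k(T)=\psi(x^k(T)),\qquad y^k\preceq y\ \hbox{ on }[s,T].
\]
\item[(iii)] A family $u:[s,T]\to\M$ is a decoupling field with $u(T)=\psi$ if and only if there are selection principles $S^k$ with $\sup_{t\in[s,T]}d(S^k_{t,T}\psi,u(t))\to0$.
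\end{itemize}
\end{theorem}
{\bf Proof.} {\bf 1.} For any principle, the selected solutions $(x^\delta,y^\delta)$ starting at $\bar x-\delta\one$ converge, as $\delta\downarrow0$, to the one starting at $\bar x$.

Let $u(t)=S^{K_{\min}}_{t,T}\psi$, and let $(x,y)$ be any solution. By Lemma \ref{orth}(i), $x^\delta(t)\prec x(t)$ implies $y^\delta(t)\preceq u(t,x(t))\preceq y(t)$. Lemma \ref{order}(i) then places $(x^\delta,y^\delta)$ below $(x,y)$. This proves (i).
\medskip

{\bf 2.} If $(x,y)$ is selected, Lemma \ref{order}(i) shows that the solutions $(x^\delta,y^\delta)$ have the properties in (ii). Conversely, let $(x^k,y^k)$ be as in (ii). Extend the trajectory $(x,y)$ to all times, take $\gamma(t,\xi)=y(t)$ in (\ref{med}), and let $u(t)=S^{K_\gamma}_{t,T}\psi$. Lemma \ref{orth} gives
\[
y^k(s)\preceq u^*(s,x^k(s))\preceq u(s,\bar x)\preceq y(s).
\]
Hence $u(s,\bar x)=y(s)$, and $(x,y)$ is selected.
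\medskip

{\bf 3.} Let $u$ be a decoupling field with $u(T)=\psi$. Take $\gamma=u^\ve$, extended as a constant in time on either side of $[s,T]$. Set $\delta(t)=\ve e^{L(T-t)}$ and $V(t)=\tau_{\delta(t)}u(t)$. By (\ref{moll}) we have $V\succeq\gamma$, so the $K_\gamma$-term in (\ref{super}) is $f(t,x,V)\cdot\vp_x$.

Apply {\bf (T3)} to $(X,Y)=(\hat x-\delta\one,\hat y+\delta\one)$, where $(\hat x,\hat y)$ is the appropriate trajectory on the graph of $u$. Since $\dot\delta=-L\delta$, we have $\dot X\succeq f(t,X,Y)$ and $\dot Y\preceq g(t,X,Y)$. Hence $V$ is a supersolution. In the same way $\tau_{-\delta(t)}u(t)^*$ is a subsolution; here one uses trajectories starting on the graph of $u^*$, as in Step 5 of the proof of Theorem \ref{main}. By (\ref{C0}) on $(s,T]$ and (\ref{lip}),
\[
d\big(S^{K_\gamma}_{t,T}\psi,u(t)\big)\le\ve e^{L(T-s)},\qquad t\in[s,T].
\]

Conversely, let $u^k(t)=S^k_{t,T}\psi$ and suppose that $\delta_k=\sup_td(u^k(t),u(t))\to0$. For any $(r,\xi)$ we have $u^k(r,\xi-\delta_k\one)\to u(r,\xi)$. The corresponding trajectories converge, and their limit satisfies (\ref{between}). By Lemma \ref{order}(ii), $u$ is a decoupling field.
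\eop

For smooth data, (ii) becomes a Jacobi condition, although no variational structure is present. Call $t<T$ a {\it conjugate time} of a solution if the linearization of (\ref{ode}) along it has a nonzero solution $(X,Y)$ with $X(t)=0$ and $Y(T)=D\psi(x(T))X(T)$.

\begin{corollary}\label{jac}
In the setting of Theorem \ref{which}, let $f,g,\psi$ be $\mathcal C^1$ near a solution of (\ref{ode})--(\ref{bc}). Assume that the solution is nondegenerate, meaning that $s$ is not a conjugate time. Then some principle selects it if and only if it has no conjugate time in $(s,T)$.
\end{corollary}
{\bf Proof.} Let $({\bf X},{\bf Y})$ be the matrix solution of the linearized system with terminal value $(I,D\psi)$. The conjugate times are the zeros of $\det{\bf X}$. After the last of them, $P={\bf Y}{\bf X}^{-1}$ solves
\[
-\dot P=-g_x-g_yP+Pf_x+Pf_yP,\qquad P(T)=D\psi.
\]
If $P$ has nonnegative entries and $P_{ji}=0$, the $(j,i)$ entry of the right side is nonnegative by {\bf (M)}. Hence the entries of $P$ stay nonnegative.

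By nondegeneracy and the inverse function theorem, there is a locally unique $\mathcal C^1$ family of solutions $(x^\delta,y^\delta)$ with $x^\delta(s)=\bar x-\delta\one$ and $y^\delta(T)=\psi(x^\delta(T))$. Set $(X,Y)=-\partial_\delta(x^\delta,y^\delta)$.

Suppose that the solution is selected. By local uniqueness, so are the $(x^\delta,y^\delta)$ for small $\delta>0$. Lemma \ref{order}(i) gives $X\succeq e^{-L(T-s)}\one$ at $\delta=0$. Since $PX=Y$ is bounded and $P$ is nonnegative, $P$ is bounded. The equation $\dot{\bf X}=(f_x+f_yP){\bf X}$ then keeps $\det{\bf X}$ away from zero. So there is no last conjugate time in $(s,T)$, and hence none at all.

Conversely, suppose that there is no conjugate time. The same is then true along $(x^\delta,y^\delta)$ for small $\delta$. The system $\dot X=(f_x+f_yP)X$ is cooperative and $X(s)=\one$, so $X\succeq0$ and $Y=PX\succeq0$. Hence $y^\delta\preceq y$, and Theorem \ref{which}(ii) applies.
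\eop

\section{Equilibrium selection in mean field games}

Consider a continuum of players with states in $\R^N$ and barycenter $b(t)$, where $b(s)=\bar x$. Each player steers a state $z$ by $\dot z=\alpha\in[-1,1]^N$ and minimizes
\[
\int_s^T\Big(\frac{|\alpha|_2^2}2-\ell(t,b(t))\cdot z(t)\Big)dt-\psi(b(T))\cdot z(T).
\]
We assume that $\psi\in\M$, and that $\ell$ is bounded, Lipschitz, and nondecreasing in $b$. Neither map has to be a gradient.

Put $y(t)=\psi(b(T))+\int_t^T\ell(r,b(r))\,dr$. After an integration by parts, the cost becomes $\int_s^T(\frac12|\alpha|_2^2-y\cdot\alpha)\,dt-y(s)\cdot z(s)$. The unique optimal control is thus the projection $\pi(y)$ of $y$ onto $[-1,1]^N$. Equilibria correspond exactly to solutions of
\[
\dot b=\pi(y),\qquad\dot y=-\ell(t,b),\qquad b(s)=\bar x,\qquad y(T)=\psi(b(T)).
\]
This system satisfies {\bf (A)} and {\bf (M)}. So Theorem \ref{main} lists all rules of equilibrium selection with properties {\bf (S1)}--{\bf (S4)}.

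For example, let $\ell=0$ and $\psi=R[0,a,c,n]$, with $a,c\in[-1,1]^N$. The equilibria $\alpha\equiv a$ and $\alpha\equiv c$ coexist when
\[
n\cdot a\le-\frac{n\cdot\bar x}{T-s}<n\cdot c.
\]
Suppose that $K$ does not depend on $(t,x)$. The explicit solution in Step 2 of the proof of Theorem \ref{main} shows that $S^K$ chooses the higher equilibrium precisely when $-n\cdot\bar x/(T-s)<K(a,c,n)$. Any family of thresholds for these binary choices that satisfies {\bf (K1)}--{\bf (K3)} extends to a selection principle on all of $\M$, in exactly one way.

Finally, let $\ell=0$, and let $\psi\in\M$ be $\mathcal C^1$ with values in $(-1,1)^N$. Then ${\bf X}(t)=I-(T-t)D\psi(b(T))$. By Corollary \ref{jac} and the Perron--Frobenius theorem, some principle selects a given nondegenerate equilibrium if and only if $(T-s)D\psi(b(T))$ has spectral radius less than one. This is the condition of linear stability for the best reply map $b(T)\mapsto\bar x+(T-s)\psi(b(T))$.

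\begin{thebibliography}{99}
\small
\bibitem{AGLM} L. Alvarez, F. Guichard, P.-L. Lions and J.-M. Morel, Axioms and fundamental equations of image processing, {\it Arch. Rational Mech. Anal.} {\bf 123} (1993), 199--257.
\bibitem{BNR} L. Bociu, K. T. Nguyen and M. Roy, Two-point boundary value problems for quasi-monotone dynamical systems, arXiv preprint, August 2025.
\bibitem{B} A. Bressan, The unique limit of the Glimm scheme, {\it Arch. Rational Mech. Anal.} {\bf 130} (1995), 205--230.
\bibitem{CD} A. Cecchin and F. Delarue, Selection by vanishing common noise for potential finite state mean field games, arXiv:2005.12153.
\bibitem{CDi} A. Cecchin and J. Dianetti, Convergence for linear quadratic potential mean field games, arXiv:2602.14842.
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, {\it Bull. Amer. Math. Soc.} {\bf 27} (1992), 1--67.
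\bibitem{DLM} G. Dal Maso, P. G. LeFloch and F. Murat, Definition and weak stability of nonconservative products, {\it J. Math. Pures Appl.} {\bf 74} (1995), 483--548.
\bibitem{DF} F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, arXiv:1808.09137.
\bibitem{DFFN} J. Dianetti, G. Ferrari, M. Fischer and M. Nendel, Submodular mean field games: existence and approximation of solutions, {\it Ann. Appl. Probab.} {\bf 31} (2021).
\bibitem{G} Y. Giga, Viscosity solutions with shocks, {\it Comm. Pure Appl. Math.} {\bf 55} (2002), 431--480.
\bibitem{IM} C. Imbert and R. Monneau, Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks, {\it Ann. Sci. \'Ec. Norm. Sup\'er.} {\bf 50} (2017), 357--448.
\bibitem{I} H. Ishii, Perron's method for Hamilton--Jacobi equations, {\it Duke Math. J.} {\bf 55} (1987), 369--384.
\bibitem{LF} P. G. LeFloch, {\it Hyperbolic Systems of Conservation Laws: The Theory of Classical and Nonclassical Shock Waves}, Birkh\"auser, 2002.
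\bibitem{LS} P.-L. Lions and B. Seeger, Linear and nonlinear transport equations with coordinate-wise increasing velocity fields, arXiv:2307.05819.
\bibitem{MZ} C. Mou and J. Zhang, Minimal solutions of master equations for extended mean field games, {\it J. Math. Pures Appl.} {\bf 184} (2024).
\bibitem{Sub} A selection principle for submodular potential mean field games, preprint, arXiv:2612.15559.
\end{thebibliography}
\end{document}
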